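# Effective resistance on doubling metric spaces: the conformal dimension threshold, and diffusions with a prescribed measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** On large neighborhood graphs, the effective resistance (ER) between two points typically collapses to a function of their degrees. Resistance between regions avoids this collapse when the connection radius is fixed. We determine what a choice of edge weights can achieve when the radius tends to zero, on an arbitrary compact doubling metric space.

For pairs of points there is an exact threshold. Some choice of weights makes the ER converge uniformly to a metric quasisymmetric to the given one if and only if the space has bounded turning and conformal dimension less than 2. For $p$-resistances the threshold is $p$.

For pairs of regions there is no restriction on the dimension. On a space of bounded turning, every doubling measure is the symmetric measure of a diffusion that satisfies sub-Gaussian heat kernel bounds in a quasisymmetric metric. The resistances of this diffusion are limits of resistances of finite graphs. Neither result assumes smoothness, symmetry or self-similarity.

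## 1 Introduction

A graph built on a point cloud stands in for the space from which the points were drawn. Distances in the graph are useful only if they still describe that space as the resolution increases. Effective resistance fails this test in the standard constructions. Von Luxburg, Radl and Hein [18] showed that the ER between $x$ and $y$ is then close to $1/\deg(x)+1/\deg(y)$.

Bhattacharjee, Cloninger, Freund and Oslandsbotn [6] responded by replacing points with regions and rescaling the edge weights. On a compact metric space $(M,d)$ with a probability measure $\mu$, they obtain a non-trivial limit from samples and from covers of $M$. Their kernel is fixed, so the limit is a nonlocal energy at one chosen scale. Two questions remain when that scale shrinks.

**Problem 1 (Points).** On which spaces can the edge weights be chosen so that the ER between points converges to a metric that reflects the geometry of $M$ at every scale?

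**Problem 2 (Regions).** Given $M$ and the data distribution $\mu$, can the weights be chosen so that the ER between regions converges to that of a well-behaved diffusion on $(M,\mu)$?

We answer both for doubling spaces and measures. The main idea is to build the weights one scale at a time, from fine to coarse. At each scale we lay a sparse network of wires over a background determined by $\mu$, and adjust each connection to have conductance exactly one. This keeps errors from accumulating across scales.

The paper makes three contributions.

- We solve Problem 1. The conditions are bounded turning and conformal dimension less than 2. For $p$-resistances, 2 is replaced by $p$ (Theorem 3.2).
- We solve Problem 2 for every doubling measure. The only condition is bounded turning, and it is necessary (Theorem 3.3).
- We construct weights that satisfy Poincaré and cutoff inequalities at all scales and stay above a lower bound prescribed by $\mu$ (Proposition 4.1). This lower bound is what gives both the threshold and the freedom to choose $\mu$.

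Section 2 introduces the graphs and the assumptions. Section 3 states the two theorems, and Section 4 describes the weights. Proofs are in Appendices A–D.

### 1.1 Related work

On Euclidean domains, graph Laplacians are understood down to the percolation threshold [2]. The transition in $p$ between degenerate and informative point constraints is studied there in [1, 24].

On general spaces, Kumagai and Sturm [16] construct Dirichlet forms as variational limits. The difficulty is to show that such a limit is non-degenerate. Kusuoka and Zhou [17] and Cao and Qiu [7] achieve this on self-similar sets with symmetries. Kigami [15] constructs $p$-energies for $p$ above the conformal dimension, under a hypothesis called conductive homogeneity. We need no such hypothesis, because we choose the conductances. Murugan [22] constructs spaces that realize prescribed heat kernel bounds. In our setting both the space and the measure are given.

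For $p=2$, the fact that a resistance metric constrains the conformal dimension is due to Kigami [14] and Sasaya [23]. The new part of Theorem 3.2 is the converse. We include a short proof of necessity for all $p$.

We borrow several ideas. Correcting weights from fine to coarse scales is in the spirit of Vol'berg and Konyagin [25]. The coloring in Appendix A follows Mackay's construction of quasi-arcs [19], and its output is a fat minor in the sense of [12]. Cutoff Sobolev inequalities were introduced by Barlow and Bass [3]. The change of metric in Appendix D is from Barlow and Murugan [5]. To pass from functional inequalities to heat kernel bounds we use a theorem of Eriksson-Bique [10].

## 2 Resistor graphs

### 2.1 Effective resistance

Fix $1<p<\infty$. A *resistor graph* is a finite connected graph with conductances $c_{xy}>0$ on its edges. The energy of a function $f$, and the resistance between disjoint non-empty vertex sets, are

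$$E(f)=\sum_{\text{edges }xy}c_{xy}|f(x)-f(y)|^p,\qquad R(X_s,X_g)^{-1}=\min\{E(f): f|_{X_s}=1,\ f|_{X_g}=0\}.$$

For two vertices, $R(x,y)$ is the best constant in

$$|f(x)-f(y)|^p\le R(x,y)E(f), \tag{2.1}$$

so $R^{1/p}$ is a metric. For $p=2$, $R$ is the usual ER. For other $p$ it is the $p$-resistance of [1], up to a power and passage to the conjugate exponent.

**Remark 2.1.** Resistance between sets does not solve Problem 1, since it can violate the triangle inequality asserted in [6, Theorem 5.1]. On the path $0,1,2,3$ with unit conductances and $p=2$, we have $R(0,3)=3$, while $R(0,\{1,2\})=R(\{1,2\},3)=1$.

### 2.2 Conditions on $M$ and $\mu$

Throughout, $(M,d)$ is compact, of diameter 1. Balls are closed, and $[t]=\min(1,\max(0,t))$.

The space is *doubling* if, for some $C$ and $D$, every ball of radius $R\ge r$ contains at most $C(R/r)^D$ points that are $r$-separated. The infimum of such $D$ is the *Assouad dimension*. A probability measure $\mu$ is *doubling* if, for some $C$ and $D\ge1$,

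$$\mu(B(x,R))\le C(R/r)^D\mu(B(x,r))\qquad(x\in M,\ 0<r\le R). \tag{2.2}$$

In that case $M$ is doubling with the same $D$. The space has *bounded turning* if, for some $\lambda\ge1$, any $x,y$ lie in a compact connected set of diameter at most $\lambda d(x,y)$.

A metric $d'$ is *quasisymmetric* to $d$ if there is a homeomorphism $\eta$ of $[0,\infty)$ with

$$\frac{d'(x,y)}{d'(x,z)}\le\eta\Big(\frac{d(x,y)}{d(x,z)}\Big)\qquad(x\ne z).$$

This says that the two metrics agree on relative distances, uniformly in location and scale. It is an equivalence relation, and it preserves doubling and bounded turning [13]. The *conformal dimension* $\operatorname{Cdim}M$ is the infimum of the Assouad dimensions of the metrics quasisymmetric to $d$. For connected doubling spaces it equals the Ahlfors regular conformal dimension.

### 2.3 Cover graphs

Suppose $M$ is doubling and has bounded turning. Let $\mathcal X\subset M$ be any dense set. For example, an infinite i.i.d. sample from a measure of full support is almost surely dense.

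For $A\ge2$ put $r_k=A^{-k}$. Choose maximal $r_k$-separated subsets $V_0\subset V_1\subset\cdots$ of $\mathcal X$, and let $V_*=\bigcup_kV_k$. These are covers in the sense of [6]. Let $\pi_kx$ be a point of $V_k$ nearest to $x$, with ties broken by a fixed order. Then $d(x,\pi_kx)\le r_k$.

The graph $G_k$ joins distinct points of $V_k$ at distance at most $3r_k$. Projecting a fine chain in a connected set to $V_k$ gives the following fact.

**Path property.** Distinct $x,y\in V_k$ are joined in $G_k$ by a simple path inside $B(x,2\lambda d(x,y))$. Such a path has at most $C(d(x,y)/r_k)^D$ edges.

A *weight* $\omega:V_N\to(0,\infty)$ gives $G_N$ the conductances $c_{xy}=(\omega(x)+\omega(y))/2$. We put

$$\Gamma^\omega(f)(x)=\tfrac12\,\omega(x)\sum_{y\sim x}|f(x)-f(y)|^p .$$

We regard $\Gamma^\omega(f)$ as a measure on $V_N$. Its total mass is $E(f)$, and $\Gamma^{w\omega}=w\,\Gamma^\omega$.

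## 3 Effective resistance over metric spaces

### 3.1 Resistance between points

**Definition 3.1.** A *local approximation* of $M$ is a sequence of resistor graphs on finite sets $X_n\subset M$ such that both $\sup_xd(x,X_n)$ and the length of the longest edge tend to zero. It is *faithful* if its resistances $R_n$ satisfy

$$\max_{x,y\in X_n}|R_n(x,y)-R(x,y)|\to0,$$

where $R^{1/p}$ is a metric on $M$ quasisymmetric to $d$.

**Theorem 3.2.** Let $M$ be a compact doubling metric space and let $1<p<\infty$. Then $M$ has a faithful local approximation if and only if

$$M\text{ has bounded turning}\quad\text{and}\quad\operatorname{Cdim}M<p .$$

In that case the vertices can be taken from any given dense subset of $M$.

The proof is in Appendix C. To illustrate, take $p=2$. On a compact Riemannian manifold of dimension at least two, no local approximation is faithful, whatever its weights. On the other hand, every space of bounded turning with Assouad dimension less than two has a faithful one. So do its quasisymmetric images, whose Hausdorff dimension can be arbitrarily large.

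### 3.2 Resistance between regions

Now let $p=2$. A $\mu$-symmetric diffusion is described by a strongly local regular Dirichlet form $(\mathcal E,\mathcal F)$ on $L^2(\mu)$ [11]. For disjoint compact sets, let $R^{\mathcal E}(M_s,M_g)^{-1}$ be the infimum of $\mathcal E(f)$ over all $f\in\mathcal F$ that equal 1 a.e. near $M_s$ and 0 a.e. near $M_g$.

Let $d_*$ be a metric on $M$ with balls $B_*$. The form satisfies $\mathrm{HKE}(\beta)$ in $d_*$ if it has a heat kernel $h_t$ such that, for all $t>0$ and a.e. $x,y$,

$$h_t(x,y)\le\frac{C}{\mu(B_*(x,t^{1/\beta}))}\exp\Big(-c\Big(\frac{d_*(x,y)^\beta}{t}\Big)^{\frac1{\beta-1}}\Big),$$

$$h_t(x,y)\ge\frac{c}{\mu(B_*(x,t^{1/\beta}))}\qquad\text{if }d_*(x,y)^\beta\le ct .$$

Thus $d_*(x,y)^\beta$ is the time scale for diffusing from $x$ to the vicinity of $y$.

**Theorem 3.3.** Let $M$ be compact with bounded turning, let $\mu$ be any doubling probability measure on $M$, and let $0<\gamma<2$. There are a strongly local regular Dirichlet form on $L^2(\mu)$, a metric $d_*$ quasisymmetric to $d$, and $\beta\ge2$ with the following properties.

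1. The form satisfies $\mathrm{HKE}(\beta)$ in $d_*$.
2. Whenever $0<d(x,y)\le d(x,z)$,
$$\frac{d_*(x,y)^\beta}{d_*(x,z)^\beta}\le C\Big(\frac{d(x,y)}{d(x,z)}\Big)^\gamma .$$
3. There are weights on a sequence of cover graphs $G_{N_i}$ with the following property. Let $M_s,M_g$ be disjoint non-empty compact sets, with closed $t$-neighborhoods $M_s^t,M_g^t$. For all but countably many $t\in(0,d(M_s,M_g)/2)$,
$$R_{N_i}(M_s^t\cap V_{N_i},\,M_g^t\cap V_{N_i})\longrightarrow R^{\mathcal E}(M_s^t,M_g^t)\in(0,\infty).$$

Conversely, if $\mu$ is doubling and such a form satisfies $\mathrm{HKE}(\beta)$ in a metric quasisymmetric to $d$, then $M$ has bounded turning.

The proof is in Appendix D.

**Remark 3.4.** No $\gamma>2$ is possible in general. On a cube with Lebesgue measure, part 2 and the Poincaré inequality would make the mean square increment at distance $r$ of every $f\in\mathcal F$ of order $r^\gamma=o(r^2)$. This forces $f$ to be constant.

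**Remark 3.5.** These are existence theorems. The limits depend on the covers, on choices made in the construction, and on a subsequence. We make no claim about unweighted graphs.

## 4 Scaling the edge weights

Both theorems follow from one statement about finite graphs.

**Proposition 4.1.** Let $M$ have bounded turning, let $\mu$ be doubling, and let $0<\gamma<p$. There is $K\ge10$ such that, for every sufficiently large $A$, the following holds with a constant $C$ independent of $N$.

For every $N$ there are positive functions $W_0=1,W_1,\dots,W_N$ on $M$ satisfying

$$|\log W_k(x)-\log W_k(y)|\le C\,d(x,y)/r_k, \tag{W1}$$

$$A^\gamma\frac{\mu(B(x,r_{k+1}))}{\mu(B(x,r_k))}\le\frac{W_{k+1}(x)}{W_k(x)}\le C,\qquad W_{k+1}\ge2W_k\ \text{on }V_k. \tag{W2}$$

Give $G_N$ the weight $W_N$, and write $\Gamma_N,E_N$ for the resulting energies. For all $k\le N$, all neighbors $v,v'$ in $G_k$, and all $f:V_N\to\mathbb R$,

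$$W_k(v)|f(v)-f(v')|^p\le C\,\Gamma_N(f)(B(v,Kr_k)). \tag{P}$$

For each $v\in V_k$ there is $\psi_{k,v}:V_N\to[0,1]$, equal to 1 on $B(v,r_k)$ and to 0 off $B(v,Kr_k/2)$, such that for all $f$,

$$\int|f|^p\,d\Gamma_N(\psi_{k,v})\le C\big(\Gamma_N(f)(B(v,Kr_k))+W_k(v)|f(v)|^p\big). \tag{S}$$

The proof is in Appendices A and B.

**Intuition.** Inequalities (P) and (S) say that the fine graph, viewed at scale $r_k$, behaves like $G_k$ with weight $W_k$. Estimates of this kind usually lose a constant factor from one scale to the next.

To avoid the loss, we join the points of $V_k$ by highly conducting wires, interrupted at well-separated places. Each interruption has one parameter. We set it so that the actual conductance across the interruption, computed in the finest graph, equals one. The leading terms at scale $r_k$ then no longer depend on the constants at scale $r_{k+1}$.

The lower bound in (W2) prevents us from making the rest of the space almost insulating. This background has total weight about $A^\gamma$ in each ball of radius $r_k$. A cutoff that changes by about $1/A$ per step therefore costs about $A^{\gamma-p}$ there, which is small. However, the background can contain channels that are coupled only very weakly to the wires. For this reason the induction uses a form of (S) with a small power on the right-hand side, and recovers (S) itself from a separate contraction estimate.

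## A Separated systems of wires

In Appendices A and B, a constant is *structural* if it depends only on $p,\gamma,\lambda$ and the constants in (2.2). The letters $C,c$ denote structural constants, so they do not depend on $A$.

Fix $k$ and write $V=V_k$, $V'=V_{k+1}$, $r=r_k$, $r'=r_{k+1}$. Paths are taken in $G_{k+1}$, and $\rho$ is its graph distance. We have $d\le3r'\rho$, so a $\rho$-ball of radius $j\ge1$ has at most $Cj^D$ points.

**Definition A.1.** An *$\ell$-system* is a finite family of *pieces* of two kinds. The *electrodes* are connected subsets of $V'$ whose union contains $V$. The *links* are paths of length $\ell$ whose ends lie in two different electrodes. Any two pieces are at $\rho$-distance at least $\ell$, unless one is a link and the other is one of its two electrodes. We write $\Sigma$ for the union of the pieces.

In particular, each link is a shortest path between its two electrodes.

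**Lemma A.2.** There is a structural $K_0\ge1$ such that, whenever $A\ge K_0\ell$, some $\ell$-system has the following properties.

(a) Each piece has $d$-diameter at most $K_0r$, and each ball of radius $r$ meets at most $K_0$ pieces.

(b) Any $y,y'\in\Sigma$ are joined by a path in $\Sigma\cap B\big(y,K_0(d(y,y')+r)\big)$.

*Proof.* Put $R=7\lambda r$. For every edge $vv'$ of $G_k$, choose one end $v$ as its *base*, and choose a path $P\subset B(v,6\lambda r)$ from $v$ to $v'$. Call this a *task*. Color the tasks with a structural number of colors, so that tasks of the same color have bases more than $8R$ apart.

The *classes* of a task are the components of the graph induced on $\Sigma\cap B(v,3R)$ that meet $B(v,R)$. The task is *finished* if $v$ and $v'$ lie in the same class.

We treat the colors in turn, in $n$ rounds altogether, where $n$ is a structural number determined below. Let $\ell_0=10^n\ell$, and assume $\ell_0\le A/6$. The singletons of $V$ form an $\ell_0$-system, with which we start. Every piece will lie in $B(v,R)$ for a point $v\in V$ assigned to it when it is created. One round turns a $10t$-system into a $t$-system in three steps.

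*Step 1: find new connections.* Take an unfinished task of the current color. Label each vertex of $P$ within $\rho$-distance $2t$ of $\Sigma$ by the class of a nearest point of $\Sigma$. That nearest point lies in $B(v,R)$.

Two points of $\Sigma\cap B(v,R)$ at $\rho$-distance less than $10t$ lie in one piece or in two intersecting pieces. They are therefore in the same class. Hence adjacent labeled vertices have the same label.

Since $v$ and $v'$ have different labels, $P$ has a subpath $P'$ whose ends have different labels and whose non-empty interior is unlabeled. Both ends are at distance exactly $2t$ from $\Sigma$. Join each end to a nearest point of $\Sigma$ by a shortest path, and call these two points of $\Sigma$ *landing points*.

Do this for all unfinished tasks of the current color. Any two landing points are at least $10t$ apart, and no link contains two of them.

*Step 2: shorten the old links.* From each link $x_0,\dots,x_{10t}$, keep the segment $x_{7t},\dots,x_{8t}$ if some $x_j$ with $j<5t$ is a landing point. Otherwise keep $x_{2t},\dots,x_{3t}$. Add the two remaining parts to the adjoining electrodes.

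Since the old links were shortest paths between their electrodes, this gives a $t$-system with the same union $\Sigma$. Each landing point now lies in an electrode, at distance at least $2t$ from every other piece.

*Step 3: attach.* Let $q_0,\dots,q_{2t}$ be one of the shortest paths of Step 1, starting at its landing point. Then $\rho(q_i,\Sigma)=i$. Add the stub $q_0,\dots,q_t$ to the electrode containing $q_0$. Make $q_t,\dots,q_{2t}$ a new link, and make $P'$ a new electrode.

We check that the result is a $t$-system. The distance to the old $\Sigma$ is at most $t$ on stubs, at least $t$ on new links, and at least $2t$ on new electrodes. A stub is at distance at least $t$ from the old pieces other than its own electrode, by Step 2. The two shortest paths of one task are at least $6t$ apart. Additions for different tasks are at least $A$ apart. These facts cover all pairs of pieces.

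*Counting.* Assign the three new pieces to the base of their task. In one round an electrode grows by $\rho$-distance at most $10t$. Its total growth in $d$ is thus at most $6\ell_0r'\le r$. So pieces do stay in $B(v,R)$.

After $j$ rounds, at most $1+3j$ pieces are assigned to any point of $V$. Each class contains a whole piece that meets $B(v,R)$, so a task has at most $C(1+3j)$ classes. Each round reduces this number for every unfinished task of the current color. Finished tasks stay finished, since $\Sigma$ only grows. A color begun after round $j$ is therefore complete after $C(1+3j)$ further rounds. This determines a structural $n$ and proves (a).

Each addition to $\Sigma$ is connected, has diameter at most $2R$, and meets the previous $\Sigma$. Hence every point of $\Sigma$ is joined to $V$ inside $\Sigma$, within distance $2nR$. Neighbors in $G_k$ are joined inside $\Sigma$ within distance $3R$ of their base. The path property for $G_k$ now gives (b). ∎

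## B Proof of Proposition 4.1

### B.1 Balanced weights

Put $K_1=K_0+10$, $K=10\lambda K_0K_1$ and $\theta=(p-\gamma)/(2pD)\in(0,1)$. Fix $N$.

**Definition B.1.** A weight on $V_N$, with energy $\Gamma$, is *balanced at level $k$*, with constants $\Lambda,\Lambda'$, if the following holds for every $v\in V_k$. Write $B_v=B(v,Kr_k)$. There is $\psi_v:V_N\to[0,1]$, equal to 1 on $B(v,r_k)$ and to 0 off $B(v,Kr_k/2)$, such that

$$|f(v)-f(v')|^p\le\Lambda\,\Gamma(f)(B_v)\qquad\text{for all $f$ and all neighbors $v'$ of $v$ in }G_k, \tag{H1}$$

$$\int|f|^p\,d\Gamma(\psi_v)\le\Lambda\big(\Gamma(f)(B_v)+|f(v)|^p\big)^\theta\qquad\text{whenever }|f|\le1, \tag{H2}$$

$$\int|f-f(v)|^p\,d\Gamma(\psi_v)\le\Lambda'\,\Gamma(f)(B_v)\qquad\text{for all }f. \tag{H3}$$

Taking $f=1$ in (H2) shows that $\psi_v$ has energy at most $\Lambda$.

The cutoffs extend any $\chi:V_k\to\mathbb R$ to $V_N$ by

$$I_k\chi=\sum_z\chi(z)\psi_z\Big/\sum_z\psi_z .$$

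The denominator is at least 1, and $I_k\chi(x)$ is an average of values of $\chi$ on $B(x,Kr_k/2)$. Let $\operatorname{osc}_z\chi$ be the oscillation of $\chi$ on $V_k\cap B(z,2Kr_k)$. For an edge $xy$ of $G_N$ write $\Delta f=f(y)-f(x)$. Since $\sum_z(\chi(z)-I_k\chi(x))\psi_z(x)=0$, we get

$$|\Delta I_k\chi|\le\sum_z(\operatorname{osc}_z\chi)\,|\Delta\psi_z|. \tag{B.1}$$

At most $C$ terms of this sum are non-zero.

We write $C_A$ for constants that may depend on $A$ and $\Lambda$, but not on $N$, $k$, the weight or $\Lambda'$.

**Lemma B.2.** There is a structural $\Lambda$ such that, for every sufficiently large $A$, the following holds for some $\Lambda'$ independent of $N$.

1. The weight 1 is balanced at level $N$.
2. If $\omega$ is balanced at level $k+1$, then $w\omega$ is balanced at level $k$ for some $w:M\to(0,\infty)$ with
$$A^\gamma\frac{\mu(B(x,r_{k+1}))}{\mu(B(x,r_k))}\le w(x)\le C_A,\qquad w\ge2\text{ on }V_k,\qquad\operatorname{Lip}(\log w)\le C_A/r_k. \tag{B.2}$$

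*Proof of Proposition 4.1 from the lemma.* Apply the lemma repeatedly to get $w_{N-1},\dots,w_0$, and set $W_k=\prod_{j<k}w_j$. Then (W1) and (W2) follow from (B.2). The weight $W_N/W_k$ is balanced at level $k$, and $W_k$ is comparable to $W_k(v)$ on $B(v,Kr_k)$. So (H1) gives (P). Inequality (H3), together with the energy bound for $\psi_v$, gives (S). ∎

For part 1 of the lemma, let $\psi_v$ be the indicator of $B(v,r_N)$. Then $\Gamma(\psi_v)$ has bounded mass and lives on $B(v,4r_N)$. On that ball $|f-f(v)|^p\le C\Gamma(f)(B_v)$ by the path property. Using $\min(1,X)\le X^\theta$, we get (H1)–(H3) with structural constants.

The rest of this appendix proves part 2. We will obtain (H1) and (H2) at level $k$ with constant $C+o(1)$. Here $C$ does not depend on $\Lambda$, and $o(1)\to0$ as $A\to\infty$ for fixed $\Lambda$, uniformly in everything else.

### B.2 The multiplier

We use the notation of Appendix A, and set

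$$L=\lfloor A^{1-\theta/2}\rfloor,\qquad S=\lceil\log^2A\rceil .$$

We write $a\lesssim b$ if $a\le C(\Lambda)S^Cb$. By the choice of $\theta$, each of the three quantities

$$(L/A)^{p-1},\qquad L^{-p}A^{\gamma+pD\theta},\qquad L^{-p}(A^{p-1}L)^{1-\theta} \tag{B.3}$$

is $O(A^{-c})$.

For $z\in V'$ let $B_z'=B(z,Kr')$, let $\psi_z$ be the given cutoff, and let $I=I_{k+1}$. For $x\in M$ put $\rho(x,\cdot)=\rho(\pi_{k+1}x,\cdot)$. Points at $d$-distance at most $4Kr'$ are at $\rho$-distance at most $C$. For large $A$ we have $4Kr'\le r$, and $\rho$-balls of radius $20L$ have $d$-radius at most $r$.

Take a $20L$-system from Lemma A.2. Write each link $e$ as $x_{-10L},\dots,x_{10L}$, with midpoint $m_e=x_0$. Let $Z$ be the set of midpoints, with $\rho(\cdot,\emptyset)=\infty$. The midpoints are at least $20L$ apart and at least $10L$ from $V$. The only points of $\Sigma$ at distance less than $10L$ from $m_e$ are the $x_i$.

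Given parameters $s_e\in[0,S]$, define on $V'$

$$\sigma(z)=A^\gamma\frac{\mu(B(z,2r'))}{\mu(B(z,r/2))},$$

$$g(z)=(p-1)\log A+\min\big(S,(\rho(z,Z)-8L)_+\big)-\sum_e\min\big(s_e,(L-\rho(z,m_e))_+\big)-\rho(z,\Sigma).$$

Here $\sigma$ is the background and $\exp g$ describes the wires. Put

$$\tau=\sigma+\exp g,\qquad w(x)=\sum_{z\in V'}\tau(z)\,[2-d(x,z)/r'].$$

By doubling,

$$cA^{-D}\le\sigma\le A^\gamma,\qquad\sum_{z\in V'\cap B(x,Kr)}\sigma(z)\le CA^\gamma\quad(x\in M). \tag{B.4}$$

Along an edge, $g$ and $\log\sigma$ change by at most $C$. Hence $c\tau(z)\le w\le C\tau(z)$ on $B'_z$. Property (B.2) holds for every choice of parameters. For its lower bounds, use $w(x)\ge\sigma(\pi_{k+1}x)$ and $g\ge S$ on $V$.

Call $z$ *remote* if $\rho(z,\Sigma)\ge2S$. For remote $z$ and large $A$,

$$\exp g(z)\le A^{p-1}\exp(-S)\le\sigma(z). \tag{B.5}$$

From now on $\Gamma=\Gamma^{w\omega}$. Consider any $n$ distinct edges $zz'$ of $G_{k+1}$ with $\tau\ge H$ at their ends. By (H1) at level $k+1$, Hölder's inequality and bounded overlap,

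$$\Big(\sum|f(z)-f(z')|\Big)^p\le C\Lambda\,n^{p-1}H^{-1}\,\Gamma(f)\Big(\bigcup B_z'\Big). \tag{B.6}$$

### B.3 Adjusting the links

For a link $e$, let

$$U_e=\{x\in V_N:\rho(x,m_e)\le7L\},\qquad Y_e^\pm=\{x_{\pm i}:L\le i\le7L\}.$$

The sets $U_e$ are disjoint. Let $E_e$ be the energy, for the weight $w\omega$, of the edges of $G_N$ with both ends in $U_e$. Let $a_e$ be the minimum of $E_e(u)$ subject to $u=1$ on $Y_e^+$ and $u=0$ on $Y_e^-$. This number depends continuously on $s_e$, and on no other parameter.

**Lemma B.3.** For large $A$, some $s_e\in[0,S]$ gives $a_e=1$.

*Proof.* If $s_e=0$, then $\tau\ge A^{p-1}$ on $x_{-L},\dots,x_L$. By (B.6), $1\le C\Lambda(L/A)^{p-1}a_e$. So $a_e>1$.

Now let $s_e=S$, and put

$$\zeta_e(z)=\big[2-8\rho(z,\{x_i:i\ge0\})/L\big].$$

Then $I\zeta_e$ is admissible and $\operatorname{osc}_z\zeta_e\le C/L$. On $U_e$, only points $z$ with $\rho(z,m_e)\le8L$ contribute to (B.1).

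Suppose such a $z$ is not remote and has $\operatorname{osc}_z\zeta_e\ne0$. Its distance to $\{x_i:i\ge0\}$ lies between $L/8-C$ and $L/4+C$. So a nearest point of $\Sigma$ is some $x_{-j}$ with $0<j\le L/3$. Thus $\rho(z,m_e)\le L/2$, and (B.5) holds for this $z$ as well, because $s_e=S$.

Hence $\tau\le2\sigma$ at all contributing points. By (B.1) and (B.4), $a_e\le C\Lambda L^{-p}A^\gamma<1$. The intermediate value theorem finishes the proof. ∎

Fix these parameters. Let $u_e:U_e\to[0,1]$ be a minimizer, so that $E_e(u_e)=1$. Reversing the link replaces $u_e$ by $1-u_e$.

Let a bar denote the average over the two ends of an edge, and put

$$J_e(f)=\sum_{xy\subset U_e}c_{xy}\,\overline{|f|^p}\,|\Delta u_e|^p .$$

We have the Caccioppoli inequality

$$J_e(f)\le C\Big(\max_{Y_e^+}|f|^p+E_e(f)\Big). \tag{B.7}$$

To prove it, test the Euler–Lagrange equation of $u_e$ with $|f|^pu_e$, which vanishes on $Y_e^-$. The currents leaving the points of $Y_e^+$ are non-negative and sum to $E_e(u_e)=1$. Therefore

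$$\sum c_{xy}|\Delta u_e|^{p-2}\Delta u_e\,\Delta(|f|^pu_e)\le\max_{Y_e^+}|f|^p .$$

Now $\Delta(|f|^pu_e)=\overline{|f|^p}\,\Delta u_e+\bar u_e\,\Delta|f|^p$, and $\big|\Delta|f|^p\big|\le2p\,(\overline{|f|^p})^{1-1/p}|\Delta f|$. Hölder's inequality gives

$$J_e(f)\le\max_{Y_e^+}|f|^p+2p\,J_e(f)^{1-1/p}E_e(f)^{1/p},$$

and (B.7) follows by Young's inequality.

### B.4 Proving (H1)

Fix $v\in V$. The next lemma contains (H1).

**Lemma B.4.** If $y\in\Sigma\cap B(v,K_1r)$ and $\rho(y,Z)\ge L$, then for large $A$ and all $f$,

$$|f(y)-f(v)|^p\le C\,\Gamma(f)(B_v).$$

*Proof.* Put $G=\Gamma(f)(B_v)^{1/p}$. Join $v$ to $y$ by a simple path as in Lemma A.2(b). It meets at most $C$ links, and all sets used below lie in $B_v$. Whenever the path comes within distance less than $L$ of a midpoint, it traverses the whole segment $x_{-L},\dots,x_L$. We divide its edges into three groups.

First, at most $CA^D$ edges have both ends at distance at least $9L$ from $Z$. There $\tau\ge\exp S$, so by (B.6) they contribute $o(1)G$.

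Second, at most $CL$ other edges lie outside the central segments. There $\tau\ge A^{p-1}$, so by (B.6) and (B.3) they contribute $o(1)G$. For the same reason, $f$ oscillates by $o(1)G$ on $Y_e^+$ and on $Y_e^-$, for each link met.

Third, there are the central segments. Truncating $f$ and using $a_e=1$ gives

$$\min_{Y_e^+}f-\max_{Y_e^-}f\le E_e(f)^{1/p}\le G,$$

and the same holds for $-f$. Hence $|f(x_L)-f(x_{-L})|\le(1+o(1))G$. Adding the contributions proves the lemma. ∎

For the rest of this appendix put

$$X=\Gamma(f)(B_v)+|f(v)|^p,\qquad V''=V'\cap B(v,K_1r).$$

Each $z\in V''$ is joined to $v$ by a path of at most $CA^D$ edges in $B(v,2\lambda K_1r)$. Since $\tau\ge cA^{-D}$, (B.6) gives the crude bound

$$|f(z)|^p+\Gamma^\omega(f)(B_z')\lesssim A^{pD}X\qquad(z\in V''). \tag{B.8}$$

### B.5 Constructing the cutoff

Select the electrodes that meet $B(v,5r)$. Let $\Sigma_1$ be their union together with the adjoining halves of their links, midpoints included. Then $\Sigma\cap B(v,4r)\subset\Sigma_1$.

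Call a link *cut* if exactly one of its electrodes is selected, and orient it so that $x_{10L}$ lies in that electrode. There are at most $C$ cut links. They lie in $B(v,K_1r)\setminus B(v,4r)$. By (B.7) and Lemma B.4,

$$J_e(f)\le CX\qquad\text{for every cut link }e. \tag{B.9}$$

Put $Y=\Sigma_1\cup(V'\cap B(v,2r))$ and define

$$\varphi(z)=[2-8\rho(z,Y)/L],\qquad\chi_e(z)=[4-\rho(z,m_e)/L],$$

$$\psi=I\varphi+\sum_{e\text{ cut}}(I\chi_e)\,(u_e-I\varphi).$$

Every edge of $G_N$ that meets the support of $I\chi_e$ lies in $U_e$. The function $\psi$ takes values in $[0,1]$, equals 1 on $B(v,r)$, and vanishes off $B(v,K_1r)$. It is our cutoff for $v$.

We next locate the points where $\varphi$ and $\chi_e$ vary. All of them lie in $V''$, and the oscillations there are at most $C/L$.

*Variation of $\varphi$.* Suppose $\operatorname{osc}_z\varphi\ne0$ and $z$ is not remote. A nearest point $y\in\Sigma$ satisfies $0<\rho(y,Y)\le L/3$. In particular $y\notin B(v,4r)$, so $y$ is within $L/3$ of $\Sigma_1$. By the separation of the pieces, $y=x_{-j}$ on a cut link $e$, with $j\le L/3$. Therefore $\rho(z,m_e)\le L/2$, and $I\chi_e=1$ on $B_z'$.

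*Variation of $\chi_e$.* Let $T_e$ be the set of non-remote $z$ with $2L\le\rho(z,m_e)\le5L$. It contains every non-remote $z$ with $\operatorname{osc}_z\chi_e\ne0$. A nearest point of $\Sigma$ to $z\in T_e$ lies in $Y_e^+$ or in $Y_e^-$, and we split $T_e=T_e^+\cup T_e^-$ accordingly. Within distance $9L$ of $m_e$ we have $\varphi=\zeta_e$. So $I\varphi=1$ on $B'_z$ for $z\in T_e^+$, and $I\varphi=0$ on $B_z'$ for $z\in T_e^-$. Set $u_e^+=1-u_e$ and $u_e^-=u_e$.

On an edge $xy$ in $U_e$, with $e$ cut,

$$\Delta\psi=I\chi_e(y)\,\Delta u_e+(1-I\chi_e(y))\,\Delta I\varphi+(u_e-I\varphi)(x)\,\Delta I\chi_e .$$

On all other edges $\Delta\psi=\Delta I\varphi$. By (B.1) and the two observations above,

$$|\Delta\psi|\le\sum_{e}\mathbf 1_{xy\subset U_e}|\Delta u_e|+\frac CL\Big(\sum_{z\in V''\text{ remote}}|\Delta\psi_z|+\sum_{e,\pm}\sum_{z\in T_e^\pm}u_e^\pm(x)|\Delta\psi_z|\Big). \tag{B.10}$$

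Here and below $e$ ranges over the cut links.

### B.6 Proving (H2) and (H3)

Let $|f|\le1$. Put $F_e^\pm=fu_e^\pm$ on $U_e$ and $F_e^\pm=0$ elsewhere. Raise (B.10) to the power $p$, multiply by $|f(x)|^pw(x)\omega(x)$, and sum. Using $w\le C\tau(z)$ on $B_z'$ and (B.5), we get

$$\begin{aligned}\int|f|^pd\Gamma(\psi)\le{}&C\sum_eJ_e(f)+CL^{-p}\sum_{z\in V''}\sigma(z)\int|f|^pd\Gamma^\omega(\psi_z)\\&+CL^{-p}\sum_{e,\pm}\sum_{z\in T_e^\pm}\exp g(z)\int|F_e^\pm|^pd\Gamma^\omega(\psi_z).\end{aligned}$$

*First term.* We have $J_e(f)\le E_e(u_e)=1$. Together with (B.9), this bounds the term by $C\min(1,X)\le CX^\theta$.

*Second term.* By (H2) at level $k+1$, (B.8) and (B.4), it is $\lesssim L^{-p}A^{\gamma+pD\theta}X^\theta$. By (B.3) this is $o(1)X^\theta$.

*Third term.* Fix $e$ and a sign, and write $F$ and $T$ for $F_e^\pm$ and $T_e^\pm$. The product rule and (B.9) give

$$E_e(F)\le C\big(E_e(f)+J_e(f)\big)\le CX .$$

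Join each $z\in T$ to a nearest point of $\Sigma$ by a shortest path. This path has fewer than $2S$ edges, and $F$ vanishes at its end. Along it $g=(p-1)\log A-\rho(\cdot,\Sigma)$, which increases. Each vertex lies on at most $CS^D$ of these paths, and the balls $B'$ around their vertices lie in $U_e$ together with their neighbors. Applying (B.6) with $H=\exp g(z)$ and summing over $z$, we obtain

$$\sum_{z\in T}\exp g(z)\big(\Gamma^\omega(F)(B_z')+|F(z)|^p\big)\lesssim E_e(F)\le CX .$$

Also $\sum_{z\in T}\exp g(z)\lesssim A^{p-1}L$. By (H2) at level $k+1$ and Hölder's inequality, the third term is

$$\lesssim L^{-p}(A^{p-1}L)^{1-\theta}X^\theta .$$

By (B.3) this is $o(1)X^\theta$.

Thus (H1) and (H2) hold at level $k$ with constant $C+o(1)$. Choose $\Lambda\ge C+1$, large enough also for part 1 of Lemma B.2. Then take $A$ large.

It remains to prove (H3). Let $f$ be any function with $f(v)=0$, so that $X=\Gamma(f)(B_v)$. At level $k+1$ we have

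$$\int|f|^pd\Gamma^\omega(\psi_z)\le C\big(\Lambda'\,\Gamma^\omega(f)(B_z')+\Lambda|f(z)|^p\big).$$

Use (B.10) with $u_e^\pm\le1$, followed by (B.9) and (B.8):

$$\int|f|^pd\Gamma(\psi)\le CX+CL^{-p}\sum_{z\in V''}\tau(z)\big(\Lambda'\,\Gamma^\omega(f)(B_z')+\Lambda|f(z)|^p\big)\le(C_A+CL^{-p}\Lambda')X .$$

For large $A$ we have $CL^{-p}\le1/2$, so any $\Lambda'\ge2C_A$ is preserved. This proves Lemma B.2. ∎

## C Proof of Theorem 3.2

From here on $A$ is large and fixed, and constants may depend on it. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants. A superscript $N$ marks the objects of Proposition 4.1. By (W1), (W2) and the Arzelà–Ascoli theorem, there is a subsequence along which $W_k^N\to W_k$ uniformly for each $k$. The limits satisfy (W1) and (W2).

### C.1 Sufficiency

The statement is invariant under quasisymmetric changes of metric. We may therefore assume that $d$ has Assouad dimension less than some $q<p$. By the Vol'berg–Konyagin theorem [25], $M$ carries a probability measure satisfying (2.2) with $D=q$. Apply Proposition 4.1 with $q<\gamma<p$. Multiplying the inequalities (W2) gives

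$$cA^{(\gamma-q)(j-k)}\le W_j^N(x)/W_k^N(x)\le C^{j-k}\qquad(k\le j\le N). \tag{C.1}$$

We claim that for $x,y\in V_N$,

$$R_N(x,y)\asymp1/W_k^N(x)\qquad\text{if }r_{k+1}<d(x,y)\le r_k. \tag{C.2}$$

By (P), (W1) and the path property,

$$|f(\pi_{j+1}x)-f(\pi_jx)|^p\le CE_N(f)/W_j^N(x)\qquad(j<N).$$

Take $p$-th roots and sum over $k\le j<N$. By (C.1) the sum is geometric, so $|f(x)-f(\pi_kx)|^p\le CE_N(f)/W_k^N(x)$. The same bound holds for the pair $y,\pi_ky$. By (P) it also holds for the pair $\pi_kx,\pi_ky$. This is the upper bound in (C.2).

For the lower bound, test with $\psi^N_{k+2,v}$, where $v=\pi_{k+2}x$. It equals 1 at $x$ and 0 at $y$, and by (S) its energy is at most $CW_k^N(x)$. If $k+2>N$, use the indicator of $x$ instead.

By (C.1) and (C.2), the metrics $R_N^{1/p}$ are bounded by $Cd^{(\gamma-q)/p}$. They are therefore equicontinuous. Along a further subsequence, $\max_{V_N\times V_N}|R_N-R|\to0$ for a continuous function $R$ on $M\times M$.

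The limit satisfies $R(x,y)\asymp1/W_k(x)$, with $k$ as in (C.2). Thus $R^{1/p}$ is a metric. By (C.1), there are $a,b>0$ such that

$$R(x,y)/R(x,z)\le C\max(t^a,t^b),\qquad t=d(x,y)/d(x,z).$$

So $R^{1/p}$ is quasisymmetric to $d$. ∎

### C.2 Necessity

We use the following consequence of the description of conformal dimension by combinatorial modulus. That description is due to Carrasco Piaggio [8] and, in unpublished work, to Keith and Kleiner. For the Assouad version see [21].

**Modulus criterion.** Let $M$ be compact and doubling, and let $q>0$. Fix $b\ge2$. For a maximal $s$-separated set $V$, consider the sequences of distinct points of $V$, with steps at most $bs$, that lead from $B(x,t)$ to the complement of $B(x,2t)$. Let $\operatorname{Mod}_q$ be the infimum of $\sum_V\varrho^q$ over all $\varrho\ge0$ whose sum along each such sequence is at least 1. Suppose that, for every $b$, $\operatorname{Mod}_q\to0$ as $s/t\to0$, uniformly in $x$, $t$ and $V$. Then $\operatorname{Cdim}M\le q$.

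Take a faithful local approximation, with energies $E_n$. Put $\delta=R^{1/p}$ and $\delta_n=R_n^{1/p}$. The metric $\delta$ is doubling, and all balls below are $\delta$-balls. In each step the radii are fixed first and $n$ is then taken large. The first two steps follow standard arguments for resistance metrics; compare [4].

*Step 1: cutoffs.* For $x\in X_n$ and $t>0$ there is $\varphi:X_n\to[0,1]$ with $\varphi(x)=1$, $\varphi=0$ off $B(x,t)$, and $E_n(\varphi)\le Ct^{-p}$.

To see this, assume $|\delta_n-\delta|\le t/8$. For each $i\ge0$, cover $\{y\in X_n:2^it<\delta(x,y)\le2^{i+1}t\}$ by at most $C$ balls of radius $2^it/8$ centered in that set. For each center $y$, let $f_y:X_n\to[0,1]$ minimize the energy subject to $f_y(x)=1$ and $f_y(y)=0$. Then $E_n(f_y)\le C(2^it)^{-p}$. By (2.1), $f_y\le2/7$ on the ball around $y$. Take $\varphi=\min_y(2f_y-1)_+$, and sum the energies.

*Step 2: localization.* There is $\kappa$ such that, for $x,y\in X_n$ with $\delta(x,y)\le s$,

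$$|f(x)-f(y)|^p\le Cs^pE_n(f;B(x,\kappa s)), \tag{C.3}$$

where only edges inside the ball are counted.

We may assume $f(x)=1$, $f(y)=0$ and $0\le f\le1$. Take $\varphi$ from Step 1 with $t=\kappa s$. On an edge not contained in the ball, $\min(f,\varphi)$ changes by no more than $\varphi$ does. Applying (2.1) to $\min(f,\varphi)$ gives

$$1\le(2s)^p\big(E_n(f;B(x,\kappa s))+C(\kappa s)^{-p}\big).$$

For large $\kappa$ this is (C.3).

In particular, $x$ and $y$ are joined by a path inside $B(x,\kappa s)$. Otherwise the indicator of a component would violate (C.3). Now approximate two points of $M$ by vertices and take a Hausdorff limit of such paths. The limit is connected, because edge lengths tend to zero. So $(M,\delta)$ has bounded turning, and hence so does $(M,d)$.

*Step 3: the dimension.* By (2.1), a cutoff from Step 1 is at least $1/2$ on a concentric ball of comparable radius. Doubling and truncating boundedly many such cutoffs, and taking their maximum, gives $\varphi$ with

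$$\varphi=1\text{ on }B(x,4t/3),\qquad\varphi=0\text{ off }B(x,5t/3),\qquad E_n(\varphi)\le Ct^{-p}.$$

For $z\in V$, let $\varrho(z)$ be the oscillation of $\varphi$ on $X_n\cap B(z,(b+1)s)$. This is admissible in the modulus criterion when $s/t$ is small and $X_n$ is $s$-dense. By (C.3) and bounded overlap, $\sum\varrho^p\le C_b(s/t)^p$.

The support of $\varrho$ has at most $C(t/s)^{D'}$ points, where $D'$ is a doubling exponent of $\delta$. For $q<p$, Hölder's inequality gives

$$\sum\varrho^q\le C_b\,(s/t)^{\,q-D'(1-q/p)} .$$

The exponent is positive when $q$ is close to $p$. Hence $\operatorname{Cdim}M<p$. ∎

## D Proof of Theorem 3.3

### D.1 The limit energy

Apply Proposition 4.1 with $p=2$ and the given $\mu$ and $\gamma$. Regard $E_N$ as a function on $\mathbb R^{V_*}$, with the topology of pointwise convergence. Pass to a subsequence along which $W_k^N\to W_k$ uniformly, every cutoff $\psi^N_{k,v}$ converges pointwise, and $E_N$ Γ-converges.

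By [9, Theorems 8.5 and 11.10] this is possible, and the limit $\mathcal E$ is a lower semicontinuous quadratic form with values in $[0,\infty]$. Γ-convergence means two things. First, $\mathcal E(f)\le\liminf E_N(f_N)$ whenever $f_N\to f$. Second, every $f$ has a *recovery sequence* $f_N\to f$ with $E_N(f_N)\to\mathcal E(f)$.

Let $\mathcal F=\{\mathcal E<\infty\}$. Truncation does not increase $\mathcal E$, and recovery sequences can be taken with values in $[\inf f,\sup f]$. If $f_N$ is a recovery sequence for $f\in\mathcal F$, and $g_N\to g$ has bounded energy, then

$$E_N(f_N,g_N)\to\mathcal E(f,g). \tag{D.1}$$

This follows by applying the lower bound to $f_N+tg_N$ and letting $t\to0$ from both sides.

Put $\Psi_k(x)=\mu(B(x,r_k))/W_k(x)$. By (W1) and (W2),

$$c\Psi_k\le\Psi_{k+1}\le A^{-\gamma}\Psi_k,\qquad\Psi_k(x)\asymp\Psi_k(y)\ \text{ if }d(x,y)\le Cr_k. \tag{D.2}$$

Define the coarse energies

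$$\mathcal D_k(f;B)=\sum_{v\in V_k\cap B}\ \sum_{v'\sim v\text{ in }G_k}W_k(v)\,(f(v)-f(v'))^2 .$$

Applying (P) to a recovery sequence gives $\mathcal D_k(f;M)\le C\mathcal E(f)$. Fix $o\in V_0$. This bound and lower semicontinuity make $\mathcal F$ a Hilbert space with squared norm $\mathcal E(f)+f(o)^2$, in which evaluation at each point of $V_*$ is continuous.

We now embed $\mathcal F$ in $L^2(\mu)$. The path property gives

$$(f(\pi_{j+1}x)-f(\pi_jx))^2\le C\,\mathcal D_{j+1}(f;B(x,Cr_j))/W_j(x).$$

Integrating and using (D.2), we find for $v\in V_k$ and $j\ge k$ that

$$\int_{B(v,2r_k)}(f\circ\pi_{j+1}-f\circ\pi_j)^2d\mu\le CA^{-\gamma(j-k)}\Psi_k(v)\,\mathcal D_{j+1}(f;B(v,Cr_k)).$$

So $f\circ\pi_j$ converges a.e. and in $L^2$ to a function $\hat f$. The difference $f\circ\pi_k-f(v)$ is controlled in the same way by $\mathcal D_k$. Summing over $j$,

$$\int_{B(v,2r_k)}(\hat f-f(v))^2d\mu\le C\Psi_k(v)\sup_{j\ge k}\mathcal D_j(f;B(v,Cr_k)). \tag{D.3}$$

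In particular, the mean of $(\hat f-f(v))^2$ on this ball is at most $C\mathcal E(f)/W_k(v)$. By (W2), $W_k(v)\to\infty$ for $v\in V_*$. Thus $f(v)$ is the limit of the averages of $\hat f$ around $v$, and the map $f\mapsto\hat f$ is injective. It commutes with truncations and products, and it fixes continuous functions. Moreover, $f$ is constant on an open set if and only if $\hat f$ is a.e. constant there.

We identify $f$ with $\hat f$. By (D.3) with $k=0$, the squared norm of $\mathcal F$ is comparable to $\mathcal E(f)+\|f\|_2^2$. So $\mathcal E$ is a closed Markovian form on $L^2(\mu)$.

### D.2 Regularity

Let $I_k$ denote interpolation with the limiting cutoffs. By (B.1), (S) and the lower bound of Γ-convergence,

$$\mathcal E(I_k\chi)\le C\sum_{z\in V_k}W_k(z)(\operatorname{osc}_z\chi)^2. \tag{D.4}$$

We do not know that these functions are continuous. To measure discontinuity, let

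$$\operatorname{jump}f=\lim_{t\to0}\ \sup\{|f(x)-f(y)|:x,y\in V_*,\ d(x,y)\le t\}.$$

**Lemma D.1.** If $f\in\mathcal F$ and $\operatorname{jump}f<\eta$, then $f$ is a limit in $\mathcal F$ of continuous functions $f'$ with $|f'-f|\le2\eta$.

*Proof.* Let $b_v=[2-d(\cdot,v)/r_k]$, and put

$$P_kf=\sum_{v\in V_k}f(v)b_v\Big/\sum_{v\in V_k}b_v,\qquad T_kf=I_{k+1}P_kf .$$

By (D.4), $\mathcal E(T_kf)\le C\mathcal D_k(f;M)\le C\mathcal E(f)$. For $v\in V_k$ we have $|T_kf(v)-f(v)|^2\le C\mathcal E(f)/W_k(v)$. Thus $T_kf\to f$ pointwise, and hence weakly in $\mathcal F$.

For large $k$, $f$ oscillates by less than $\eta$ on every ball of radius $3r_k$. Then $|T_kf-f|\le\eta$. Also $P_kf$ oscillates by at most $C_0K\eta/A$ on balls of radius $Kr_{k+1}$, where $C_0$ is structural. Taking $A\ge4C_0K$, we get $\operatorname{jump}T_kf\le\eta/4$.

By Mazur's lemma, some convex combination $f_1$ of these $T_kf$ is as close to $f$ in $\mathcal F$ as we wish. It satisfies $|f_1-f|\le\eta$ and $\operatorname{jump}f_1<\eta/2$. Repeat the procedure with summable errors in $\mathcal F$. The resulting sequence converges uniformly and in $\mathcal F$ to a function of jump zero, which extends continuously to $M$. ∎

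Bounded functions are dense in $\mathcal F$ by truncation, so $\mathcal F\cap C(M)$ is dense in $\mathcal F$. For $\chi\in C(M)$ we have $I_k\chi\to\chi$ uniformly, and so $\operatorname{jump}I_k\chi\to0$. Lemma D.1 then shows that $\mathcal F\cap C(M)$ is dense in $C(M)$. Hence $(\mathcal E,\mathcal F)$ is a regular Dirichlet form.

Apply the last argument to $\chi=[2-d(x,\cdot)/r]$, with $r_k$ a sufficiently small multiple of $r$. It gives a continuous $f'$ within $1/4$ of $\chi$, with $\mathcal E(f')\le CW_k(x)$. Then $\phi=[2f'-1/2]$ is continuous and satisfies

$$\phi=1\text{ on }B(x,r),\qquad\phi=0\text{ off }B(x,2r),\qquad\mathcal E(\phi)\le CW_k(x)\quad(r_k\asymp r). \tag{D.5}$$

### D.3 Locality and the Poincaré inequality

**Lemma D.2.** Let $f\in\mathcal F$ equal a constant $a$ on an open set $O$, and let $O'\subset O$ be compact. Any recovery sequence for $f$ can be changed inside $O$, by moving its values towards $a$, into a recovery sequence that equals $a$ on $O'$.

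*Proof.* We may assume $a=0$. Choose a Lipschitz function $\chi:M\to[0,1]$ that equals 1 near $O'$ and has compact support in $O$. For fixed large $j$, put $f_N'=(1-I_j^N\chi)f_N$. This vanishes on $O'$ and equals $f_N$ outside $O$. The product rule gives

$$E_N(f_N')^{1/2}\le E_N(f_N)^{1/2}+\Big(\int f_N^2\,d\Gamma_N(I_j^N\chi)\Big)^{1/2}.$$

By (B.1) and (S), the last integral is at most

$$C_\chi r_j^2\Big(E_N(f_N)+\sum_{z\in V_j\cap O}W_j^N(z)f_N(z)^2\Big).$$

As $N\to\infty$ this tends to $C_\chi r_j^2\mathcal E(f)$. Now let $j=j(N)$ tend to infinity slowly enough. Pointwise convergence is preserved, since $|f_N'|\le|f_N|$ on $O$. ∎

Suppose $f,g\in\mathcal F\cap C(M)$ and $f$ is constant near the support of $g$. By Lemma D.2 there are recovery sequences such that, for large $N$, no edge carries an increment of both $f_N$ and $g_N$. By (D.1), $\mathcal E(f,g)=0$. So the form is strongly local.

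Let $\Gamma\langle f\rangle$ be its energy measure. For continuous $f,\phi\in\mathcal F$ it satisfies

$$\int\phi\,d\Gamma\langle f\rangle=\mathcal E(f,f\phi)-\tfrac12\mathcal E(f^2,\phi).$$

Fix $v\in V_k$, and take $\phi$ from (D.5) for the ball $B(v,2Kr_k)$. Let $f_N$ be a uniformly bounded recovery sequence for $f$. Let $\phi_N$ be a recovery sequence for $\phi$ with values in $[0,1]$ that equals 1 on $B(v,(K+3)r_k)$. Then

$$\Gamma_N(f_N)(B(v,Kr_k))\le\sum_{xy}c_{xy}\,\bar\phi_N\,(\Delta f_N)^2=E_N(f_N,f_N\phi_N)-\tfrac12E_N(f_N^2,\phi_N).$$

By (D.1), the right side tends to $\int\phi\,d\Gamma\langle f\rangle$. So (P) gives, for neighbors $v,v'$ in $G_k$,

$$W_k(v)(f(v)-f(v'))^2\le C\,\Gamma\langle f\rangle(B(v,4Kr_k)).$$

Insert this bound, at all levels $j\ge k$, into (D.3). Bounded overlap yields

$$\int_{B(v,2r_k)}(f-f(v))^2d\mu\le C\Psi_k(v)\,\Gamma\langle f\rangle(B(v,Cr_k)). \tag{D.6}$$

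By density, this holds for all $f\in\mathcal F$.

### D.4 Finishing the proof

We use [10, Theorem 1.1]. For a strongly local regular Dirichlet form on a complete metric space with a doubling measure, it states that $\mathrm{HKE}(\beta)$ is equivalent to the following two conditions, for all balls $B$ of radius $t\le2\operatorname{diam}M$.

- *Poincaré inequality:* $\inf_a\int_B(f-a)^2d\mu\le Ct^\beta\,\Gamma\langle f\rangle(CB)$ for all $f\in\mathcal F$.
- *Capacity bound:* some continuous $\phi\in\mathcal F$ equals 1 on $B$, vanishes off $2B$, and has $\mathcal E(\phi)\le C\mu(B)t^{-\beta}$.

*Parts 1 and 2.* For $r_{k+1}<d(x,y)\le r_k$ put $Q(x,y)=\Psi_k(x)+\Psi_k(y)$, and put $Q(x,x)=0$. By (D.2), $Q$ satisfies the triangle inequality up to a constant factor. Hence $Q\asymp d_*^\beta$ for some $\beta\ge2$ and some metric $d_*$ [13, Proposition 14.5]. The two-sided bounds in (D.2) show that $d_*$ is quasisymmetric to $d$ and that part 2 holds.

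Given a ball $B_*(x,t)$, choose $k$ with $\Psi_k(x)\asymp t^\beta$. By (D.2),

$$B(x,r_k/C)\subset B_*(x,t)\subset B(x,Cr_k),$$

and every fixed dilate of $B(x,r_k)$ lies in a fixed dilate of $B_*(x,t)$. So $\mu$ is doubling for $d_*$, and (D.6) gives the Poincaré inequality.

For the capacity bound, cover $B_*(x,t)$ by boundedly many $d$-balls of radius $cr_k$ whose doubles lie in $B_*(x,2t)$. The maximum of their cutoffs (D.5) has energy at most

$$CW_k(x)\asymp\mu(B_*(x,t))\,t^{-\beta}.$$

Therefore $\mathrm{HKE}(\beta)$ holds in $d_*$.

*Part 3.* Let $\mathcal C(t)$ be the minimum of $\mathcal E(f)$ subject to $f=1$ on $M_s^t\cap V_*$ and $f=0$ on $M_g^t\cap V_*$. This function is non-decreasing. It is finite by regularity, and positive because point evaluations are continuous.

Let $\mathcal C_N(t)$ be the corresponding minimum for $E_N$. Its minimizers take values in $[0,1]$, so they have pointwise convergent subsequences. Hence $\liminf\mathcal C_N(t)\ge\mathcal C(t)$. For $t'>t$, apply Lemma D.2 to the minimizer for $\mathcal C(t')$, once for each region. This gives $\limsup\mathcal C_N(t)\le\mathcal C(t')$. By the identification made in Section D.1, we also have

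$$\mathcal C(t)\le R^{\mathcal E}(M_s^t,M_g^t)^{-1}\le\mathcal C(t').$$

Part 3 follows at every continuity point of $\mathcal C$.

*The converse.* A doubling measure remains doubling in a quasisymmetric metric. So by [10], $\mathrm{HKE}(\beta)$ gives the Poincaré inequality and the capacity bound in $d_*$. By [20, Theorem 1.6 and Lemma 2.6], these imply that any $x,y$ are joined by a chain of at most $C$ steps, each of $d_*$-length at most $d_*(x,y)/2$. Subdividing each step in the same way, repeatedly, produces a path from $x$ to $y$ of $d_*$-diameter at most $C'd_*(x,y)$. So $(M,d_*)$ has bounded turning, and hence so does $(M,d)$. ∎
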